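\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Up}{\Upsilon}
\newcommand{\var}{\operatorname{Var}}
\begin{document}

\title{On the direction of time for reflected fractional Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $X$ be a reflected Ornstein-Uhlenbeck process whose noise is $\sigma$ times a fractional Brownian motion with Hurst parameter $H\ne\frac12$. We ask whether a finite record of $X$ reveals the direction in which it was recorded. Without the reflection, or with Brownian noise, the stationary process is reversible. We prove that a single excursion of $X$ from zero almost surely determines the direction of time. An explicit increasing functional, which measures the steepness of a path at a zero, equals $\sigma^2$ at the end of every excursion. At the beginning it is strictly larger if $H<\frac12$ and strictly smaller if $H>\frac12$. The stationary law and its time reversal are shown to be singular on the paths that touch zero and equivalent on the others. We also deduce that Pitman's transform loses no information: a fractional Brownian motion $B$ and the process $2\sup_{s\le t}B_s-B_t$ generate the same completed filtration if and only if $H\ne\frac12$.
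\end{abstract}

\noindent{\it Keywords: Reflected fractional Ornstein-Uhlenbeck processes, fractional Brownian motion, time reversal, excursions, singular measures, Pitman transform, Burke's theorem.}

\noindent{\it AMS Subject Classifications:} Primary 60G22; secondary 60G17, 60G30, 60K25, 62M07

\section{Introduction}
This paper is about time reversal for the reflected fractional Ornstein-Uhlenbeck (RFOU) process, the solution of
\begin{equation}\label{model}
dX_t=-\alpha X_t\,dt+\sigma\,dW^H_t+dL_t,\qquad X_t\ge0,\qquad X_0=x.
\end{equation}
Here $\alpha\in\R$, $\sigma>0$, $x\ge0$, and $W^H$ is a standard fractional Brownian motion with Hurst parameter $H$. The regulator $L$ is continuous and nondecreasing, starts from zero, and grows only on the zero set of $X$. Unless stated otherwise, $H\in(0,\frac12)\cup(\frac12,1)$.

Lee and Song \cite{LS} proved a Girsanov theorem for \eqref{model} and used it to estimate $\alpha$, extending the work of Kleptsyna and Le Breton \cite{KL} on the free fractional Ornstein-Uhlenbeck (FOU) process $Y$. By their theorem a record of finite length never determines $\alpha$, although it does determine $\sigma$. We ask the same question about the direction of time. If a piece of the path is handed over either forwards or backwards, can one tell which?

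The two nearest models give a negative answer. The stationary FOU process is Gaussian, so it is reversible for every $H$, and so is $|Y|$. For $H=\frac12$, the stationary reflected process has the law of $|Y|$ and is reversible as well. Our question was suggested by the comparison of $X$ with $|Y|$ in \cite[Section 4.3]{LS}. (The pathwise inequality $X\ge|Y|$ asserted there fails, since $Y_t<0$ whenever $X_t=0$ and $L_t>0$. We use only the Girsanov theorem of \cite{LS}.)

The closest earlier work concerns fractional Brownian motion that keeps one sign. Molchan \cite{Mol} found the persistence exponents $1-H$ and $1$ for the one-sided and two-sided problems, and sharp asymptotics were obtained in \cite{Mon,Sharp}. A one-sided process penalized for being negative was constructed in \cite{ABK}. M\"onch \cite{Mon} studied the local structure at the maximum for $H<\frac12$. The effect of a reflecting wall on the marginal density was explored numerically in \cite{WV}. Our question requires a comparison between the one-sided conditioned process and one half of the two-sided conditioned process. The exponents alone do not provide it, since for Brownian motion they differ and yet both processes are three-dimensional Bessel processes. We know of no earlier comparison of this kind, and of no earlier result on singularity under time reversal or on inverting Pitman's transform in the fractional setting.

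Our answer rests on the following statistic. Let $R_H$ be the covariance function of fractional Brownian motion and let $r_k=2^{-k}$. For a continuous function $f$ with $f(0)=0$ that is positive on some interval $(0,\delta]$, put
\begin{equation}\label{Lambda}
\Lambda_k(f)=f(r_k)\min_{r_k^2\le s\le\sqrt{r_k}}\frac{f(s)}{R_H(r_k,s)},
\end{equation}
and define the lower and upper \emph{steepness} of $f$ by
\begin{equation}\label{S}
\underline S(f)=\liminf_{n\to\infty}\frac1n\sum_{k\le n}\Lambda_k(f),\qquad
\overline S(f)=\limsup_{n\to\infty}\frac1n\sum_{k\le n}\Lambda_k(f).
\end{equation}
The sums run over the $k\ge1$ with $\sqrt{r_k}\le\delta$. We write $S(f)$ for the common value when the two agree. Both functionals are increasing in $f$, homogeneous of degree two, and determined by the germ of $f$ at zero.

Our main result (Theorem \ref{main}) is that, almost surely, every excursion of $X$ has steepness exactly $\sigma^2$ when it is read backwards from its end. When it is read from its beginning, its lower steepness exceeds $\sigma^2$ if $H<\frac12$, and its upper steepness is below $\sigma^2$ if $H>\frac12$. Thus one excursion suffices to orient the record, and neither $\alpha$ nor $\sigma$ has to be known. We use this to find the Lebesgue decomposition of the stationary law with respect to its reversal (Theorem \ref{lebesgue}). We then show that the process $X+L$ on $[0,T]$ determines $X$ and $L$ separately (Theorem \ref{pitman}). This is the opposite of what the theorems of Pitman and Burke say for Brownian noise.

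The paper proceeds as follows. Section \ref{moti} recalls the Brownian case and explains the source of the asymmetry. Section \ref{prelim} collects the tools. Section \ref{steep} proves the main result, and Section \ref{appl} contains the applications. Two auxiliary lemmas on fractional Brownian motion are proved in the Appendix.

\section{Motivation of the problem}\label{moti}
This section is not used in the proofs. The RFOU process models a queue with reneging and correlated input \cite{LS}, and its excursions are the busy periods. Its net input is $X-L$. If the record is run backwards, the role of the net input is taken by $X+L$.

For Brownian noise, the process $X+L$ hides the state of the queue. When $\alpha=x=0$, Pitman \cite{Pit} showed that $X_T$ is uniform on $[0,X_T+L_T]$ given the path of $X+L$ up to time $T$. For a stationary Brownian queue with constant drift, the increments of $X+L$ up to time $T$ are independent of $X_T$. This is a form of Burke's theorem \cite{Bur,HW,OY}. Both facts are tied to the symmetry of Brownian excursions under time reversal.

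With fractional noise, the two ends of an excursion play different roles. The end is a first passage time of the net input, so the noise is constrained on one side of it only. The beginning is a local minimum, so the noise is constrained on both sides. The descent into that minimum tends to push the excursion up if increments are negatively correlated, and down if they are positively correlated.

The functional \eqref{Lambda} is designed so that this effect becomes the boundary term in a one-dimensional Gaussian integration by parts. With a constraint on one side only, the resulting mean is $1$ for every $H$. One can check this value for $H=\frac12$. If $f$ is a three-dimensional Bessel process, then, given $f(1)$, the variables $\inf_{s\ge1}f(s)$ and $\inf_{0<s\le1}f(s)/s$ are independent and uniform on $[0,f(1)]$. Hence
\[
\E\Big[f(1)\inf_{s>0}\frac{f(s)}{s\wedge1}\Big]=\tfrac13\,\E f(1)^2=1.
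\]

\section{Preliminaries on fractional Brownian motion and conditioned Gaussian laws}\label{prelim}
\subsection{Fractional Brownian motion}
Let $(B_t)_{t\in\R}$ be a two-sided fractional Brownian motion under $P$. Its covariance is
\[
R_H(r,s)=\tfrac12\big(|r|^{2H}+|s|^{2H}-|r-s|^{2H}\big).
\]
For a path $f$ and a time $t$, we write
\[
f^{t+}(s)=f(t+s)-f(t),\qquad f^{t-}(s)=f(t-s)-f(t).
\]
For fixed $t$, both $B^{t+}$ and $B^{t-}$ have the law of $B$. On a fixed compact interval, $B$ almost surely has a unique minimizer \cite[Lemma 2.6]{KP}, which is an interior point by the law of the iterated logarithm. We put $\gamma=H\wedge(1-H)$. The letter $C$ denotes a constant that may change from line to line.

\begin{lem}\label{cov}
For $r,s\ne0$,
\begin{equation}\label{decay}
|R_H(r,s)|\le C|rs|^H\Big(\frac{|r|\wedge|s|}{|r|\vee|s|}\Big)^{\gamma}.
\end{equation}
If $rs>0$ or $H<\frac12$, then $R_H(r,s)$ is also bounded below by a positive multiple of the right side. If $rs<0$ and $H>\frac12$, then $R_H(r,s)<0$. In all cases $R_H(r,s)+R_H(-r,s)>0$.
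\end{lem}
\begin{proof}
By homogeneity and symmetry it is enough to consider
\[
2R_H(1,\pm s)=s^{2H}+1-(1\mp s)^{2H},\qquad 0<s\le1.
\]
Here $|1-(1\mp s)^{2H}|$ is comparable to $s$, and $s^{2H}+s$ is comparable to $s^{H+\gamma}$. This gives \eqref{decay} and the lower bound for $R_H(1,s)$. By strict concavity or convexity of $t^{2H}$, the sign of $R_H(1,-s)$ is that of $\frac12-H$. For $H<\frac12$ we have $R_H(1,-s)\sim\frac12s^{2H}$ as $s\to0$, which gives the other lower bound. The last claim follows from
$\frac12(|r-s|^{2H}+|r+s|^{2H})\le(r^2+s^2)^H<|r|^{2H}+|s|^{2H}$.
\end{proof}

Denote the net input of \eqref{model} by
\[
\Up_t=X_t-L_t=x-\alpha\int_0^tX_s\,ds+\sigma W^H_t .
\]
By Skorohod's lemma, $L_t=(-\min_{s\le t}\Up_s)\vee0$. We need the following form of the Girsanov theorem in \cite[Section 4.2 and Appendix]{LS}, which builds on \cite{NO}.

\begin{thm}[Girsanov theorem for RFOU]\label{girs}
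For every $T>0$, the law of $(\Up_t)_{t\le T}$ is equivalent to the law of $(x+\sigma B_t)_{0\le t\le T}$.
\end{thm}

The same statement holds for the FOU process $Y^x$ started from $x$, which solves \eqref{model} without the reflection \cite{KL,NO}. Theorem \ref{girs} implies that $X_t>0$ almost surely for each fixed $t>0$.

\subsection{Conditioned Gaussian laws}
Let $\varphi$ be the standard normal density and let $\bar\Phi(c)=\int_c^\infty\varphi$.

\begin{lem}\label{one}
Let $Z$ be a standard normal variable conditioned on $(c,c')$, where $-\infty<c<c'\le\infty$.
\begin{itemize}
\item[(i)] If $c'=\infty$, then $\E[Z(Z-c)]=1$, and $P(Z-c\le\eps)\le\eps(1+c^+)$ for $\eps>0$.
\item[(ii)] If $c'<\infty$, then $\E[Z(Z-c)]\le1-e^{-c'^2/2}$.
\item[(iii)] If $c\ge0$, then $P(Z(Z-c)>u)\le e^{-u/2}$ for $u\ge0$.
\end{itemize}
\end{lem}
\begin{proof}
Integration by parts gives
\[
\E[Z(Z-c)]=1-\frac{(c'-c)\varphi(c')}{\int_c^{c'}\varphi},
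\]
where the last term is absent if $c'=\infty$. Since $\varphi\le\varphi(0)$, this proves (ii) and the first part of (i). When $c'=\infty$, the density of $Z$ is at most $2\varphi(0)<1$ if $c<0$, and at most $\varphi(c)/\bar\Phi(c)\le1+c$ if $c\ge0$. This completes (i).

For (iii), we have $Z(Z-c)\le Z^2-c^2$. So the probability is at most $\bar\Phi(\sqrt{c^2+u})/\bar\Phi(c)$. This ratio is at most $e^{-u/2}$ because $e^{z^2/2}\bar\Phi(z)$ is decreasing.
\end{proof}

Let $D\subset[-1,1]\setminus\{0\}$ be finite and nonempty, and let $y\ge0$. Denote by $\mu=\mu_{D,y}$ the law on $C(\R)$ of $B$ conditioned on $\{B_s>y\text{ for all }s\in D\}$, and by $w$ the canonical path. We use two properties of $\mu$.

The first is a resampling property, known in statistics as the polyhedral lemma \cite{LSST}. Let $Z=Z(w)$ be a finite linear combination of values of $w$ such that $Z(B)$ has variance one. We call $\psi(s)=\E[Z(B)B_s]$ its \emph{direction}. The variable $Z(B)$ is independent of $B-Z(B)\psi$. Therefore, under $\mu$ and given $w-Z\psi$, the variable $Z$ is standard normal conditioned on the interval
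\begin{equation}\label{resample}
\Big(Z-\min_{s\in D,\ \psi(s)>0}\frac{w(s)-y}{\psi(s)},\ \ Z+\min_{s\in D,\ \psi(s)<0}\frac{w(s)-y}{|\psi(s)|}\Big).
\end{equation}
Here $\min\emptyset=\infty$, and both endpoints are functions of $w-Z\psi$.

The second is the Brascamp-Lieb inequality \cite{BL} for a Gaussian vector conditioned on a convex set. For a bounded, locally Lipschitz function $F$ of $(w(s))_{s\in D}$, it states that
\begin{equation}\label{BL}
\var_\mu F\le\E_\mu\sum_{s,s'\in D}R_H(s,s')\,\partial_sF\,\partial_{s'}F .
\end{equation}

\section{Steepness of the excursions of the RFOU}\label{steep}
We first study the statistic \eqref{Lambda} under $\mu_{D,y}$, with bounds that are uniform in $D$ and $y$ (Section \ref{est}). We then pass to the local minima and passage times of $B$ (Section \ref{fbm}), and finally to $X$ (Section \ref{rfou}).

\subsection{Estimates on the conditioned process}\label{est}
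For $k\ge0$, put
\[
Z_k=\frac{w(r_k)}{r_k^{H}},\qquad \psi_k(s)=\frac{R_H(r_k,s)}{r_k^{H}},\qquad V_k=V_k(w)=\frac{|w(r_k)|+|w(-r_k)|}{r_k^{H}}.
\]
Thus $\psi_k$ is the direction of $Z_k$. Let $I_n$ be the set of integers in $[n^{1/3},n]$, and fix $K\ge1$. We call $\mu=\mu_{D,y}$ \emph{$n$-regular} if $r_k\in D$ for all $k\in I_n$ and
\begin{equation}\label{reg}
\sum_{j=0}^p\E_\mu V_j\le Kp\qquad\text{for all }p\ge n.
\end{equation}
Such a law is \emph{one-sided} if $D\subset(0,1]$, and \emph{two-sided} if $-r_k\in D$ for all $k\in I_n$. In this subsection, constants may depend on $H$ and $K$, but not on $n$, $D$ or $y$.

For $k\in I_n$ and $A\ge2$, define
\[
m_k=\min_{s\in D,\ s>0}\frac{w(s)-y}{\psi_k(s)},\qquad
m_k^-=\min_{s\in D,\ s<0}\frac{w(s)-y}{|\psi_k(s)|},\qquad
m_k^A=\min_{s\in D\cap[r_k/A,\,Ar_k]}\frac{w(s)-y}{\psi_k(s)}.
\]
The choice $s=r_k$ shows that, $\mu$-almost surely,
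\begin{equation}\label{mZ}
0<m_k\le m_k^A\le Z_k\le V_k.
\end{equation}
The first lemma says that $m_k$ is usually attained at a time comparable to $r_k$.

\begin{lem}\label{local}
If $\mu$ is $n$-regular and $A\ge2$, then $\displaystyle\sum_{k\in I_n}\mu(m_k\ne m_k^A)\le CnA^{-\gamma/4}$.
\end{lem}
\begin{proof}
Fix $j\ge0$ and apply \eqref{resample} to
\[
Z=\frac{w(r_j)+w(-r_j)}{r_j^H\sqrt{4-4^H}}.
\]
By Lemma \ref{cov}, its direction $\psi$ is positive on $\R\setminus\{0\}$. By scaling, $\psi\ge r_j^H/C$ on $[r_j,2r_j]$. The interval \eqref{resample} has the form $(c,\infty)$, with $c^+\le|Z|\le CV_j$. Lemma \ref{one}(i) now gives, for all $\eps>0$,
\begin{equation}\label{small}
\mu\big(w(s)-y\le\eps r_j^H\text{ for some }s\in D\cap[r_j,2r_j]\big)\le C\eps\,(1+\E_\mu V_j).
\end{equation}

Let $b=A^{\gamma/4}$. By \eqref{reg}, $\sum_{k\in I_n}\mu(Z_k>b)\le Kn/b$. Suppose that $Z_k\le b$ and $m_k\ne m_k^A$. Then $m_k$ is attained at a point $s\notin[r_k/A,Ar_k]$. Choose $j\ge0$ with $r_j\le s<2r_j$. We have $|j-k|\ge\log_2A-1$, and \eqref{mZ} and \eqref{decay} give
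\[
w(s)-y=m_k\psi_k(s)\le Cb\,2^{-\gamma|j-k|}r_j^H.
\]
Write $j=k+i$. By \eqref{small} and \eqref{reg},
\[
\sum_{k\in I_n}\mu(Z_k\le b,\ m_k\ne m_k^A)\le Cb\sum_{|i|\ge\log_2A-1}2^{-\gamma|i|}(n+|i|)\le CbnA^{-\gamma/2}.
\]
Adding the two bounds proves the lemma.
\end{proof}

The discrete counterpart of the averages in \eqref{S} is
\[
\Sigma_n=\frac1n\sum_{k\in I_n}Z_k\min_{s\in D\cap[r_k^2,\sqrt{r_k}]}\frac{w(s)-y}{\psi_k(s)}.
\]

\begin{prop}\label{key}
Let $\beta=\gamma/50$. There is $\eta=\eta(H,K)>0$ such that the following holds for all $n\ge2$ and all $n$-regular $\mu$.
\begin{itemize}
\item[(a)] If $\mu$ is one-sided, then $\mu(|\Sigma_n-1|>\eps)\le C_\eps n^{-\beta}$ for every $\eps>0$.
\item[(b)] If $\mu$ is two-sided and $H>\frac12$, then $\mu(\Sigma_n>1-\eta)\le Cn^{-\beta}$.
\item[(c)] If $\mu$ is two-sided and $H<\frac12$, then $\mu(\Sigma_n<1+\eta)\le Cn^{-\beta}$.
\end{itemize}
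\end{prop}
\begin{proof}
We may assume that $n$ is large. Put $\ell=6\log n$ and
\[
G=\frac1n\sum_{k\in I_n}(Z_km_k)\wedge\ell .
\]
For $k\in I_n$, the window $[r_k^2,\sqrt{r_k}]$ contains $[r_k/A',A'r_k]$ with $A'=2^{n^{1/3}/2}$. By Lemma \ref{local}, outside an event of probability at most $C/n$,
\begin{equation}\label{SG}
\Sigma_n=\frac1n\sum_{k\in I_n}Z_km_k\ge G.
\end{equation}

We next show that $G$ is concentrated. Take $A=n^{1/10}$ and set
\[
F_k=\big((Z_k\wedge A)\,m_k^A\big)\wedge\ell,\qquad F=\frac1n\sum_{k\in I_n}F_k.
\]
We have $F_k=(Z_km_k)\wedge\ell$ unless $Z_k>A$ or $m_k\ne m_k^A$. So \eqref{reg} and Lemma \ref{local} give $\E_\mu|F-G|\le C\ell n^{-\gamma/40}$.

At almost every point, $\partial_sF_k$ vanishes unless $s=r_k$ or $s$ is the minimizer in $m_k^A$. By \eqref{mZ}, the factor $Z_k\wedge A$ contributes at most $Ar_k^{-H}$ to the derivative at $r_k$. By the lower bound in Lemma \ref{cov}, the factor $m_k^A$ contributes at most $A/\psi_k(s)\le CA^{1+\gamma}s^{-H}$ at the minimizer. Hence $|\partial_sF_k|\le CA^{3/2}s^{-H}$. Both points lie in $[r_k/A,Ar_k]$, so \eqref{decay} yields
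\[
\Big|\sum_{s,s'}R_H(s,s')\,\partial_sF_j\,\partial_{s'}F_k\Big|\le CA^{3}\big(A^22^{-|j-k|}\big)^\gamma\le CA^42^{-\gamma|j-k|}.
\]
By \eqref{BL}, $\var_\mu F\le CA^4/n=Cn^{-3/5}$. It follows that
\begin{equation}\label{conc}
\E_\mu|G-\E_\mu G|\le2\,\E_\mu|F-G|+(\var_\mu F)^{1/2}\le Cn^{-\beta}.
\end{equation}

It remains to estimate $\E_\mu G$. We will use that \eqref{reg} and Markov's inequality give
\begin{equation}\label{third}
\sum_{k\in I_n}\mu(V_k\le2K)\ge|I_n|-\frac n2\ge\frac n3.
\end{equation}

{\bf Case (a).} For $Z=Z_k$, the interval \eqref{resample} is $(c,\infty)$ with $c=Z_k-m_k\ge0$. Since $Z_km_k=Z_k(Z_k-c)$, Lemma \ref{one} gives
\[
\E_\mu[Z_km_k]=1,\qquad\mu(Z_km_k>u)\le e^{-u/2}.
\]
Thus $\E_\mu G=1+O(n^{-2/3})$. Also, the inequality in \eqref{SG} is an equality outside an event of probability at most $ne^{-\ell/2}=n^{-2}$. Now \eqref{conc} proves (a).

{\bf Case (b).} Here $\psi_k<0$ on $(-\infty,0)$. For $Z=Z_k$, the interval \eqref{resample} is $(c,c')$ with $c=Z_k-m_k\ge0$ and $c'=Z_k+m_k^-$. The choice $s=-r_k$ in $m_k^-$ shows that $c'\le C_1V_k$, where $C_1$ depends only on $H$. By Lemma \ref{one}(ii) and \eqref{third},
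\[
\E_\mu G\le1-\frac1n\sum_{k\in I_n}\E_\mu e^{-C_1^2V_k^2/2}\le1-\tfrac13e^{-2C_1^2K^2}=:1-2\eta.
\]
By Lemma \ref{one}(iii), the inequality in \eqref{SG} is again an equality outside an event of probability at most $n^{-2}$. Now \eqref{conc} proves (b).

{\bf Case (c).} Here $\psi_k>0$ on $\R\setminus\{0\}$. Put $m_k^*=m_k\wedge m_k^-$. For $Z=Z_k$, the interval \eqref{resample} is $(c,\infty)$ with $c=Z_k-m_k^*\in[0,V_k]$. Lemma \ref{one} gives
\begin{equation}\label{star}
\E_\mu\big[(Z_km_k^*)\wedge(\ell-1)\big]\ge1-2e^{-(\ell-1)/2},\qquad
\mu(m_k^*\le\eps)\le\eps(1+\E_\mu V_k).
\end{equation}
Let $\Delta_k=Z_k(m_k-m_k^*)\ge0$. Then
\begin{equation}\label{split}
(Z_km_k)\wedge\ell\ge(Z_km_k^*)\wedge(\ell-1)+\Delta_k\wedge1,
\end{equation}
and we must show that the last term contributes a positive amount on average.

Set $\eps_0=1/(12(1+K))$ and $E_k=\{V_k\le2K,\ m_k\ge\eps_0\}$. By \eqref{third}, \eqref{star} and \eqref{reg},
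\begin{equation}\label{quarter}
\sum_{k\in I_n}\mu(E_k)\ge\frac n3-\frac n{12}=\frac n4.
\end{equation}
We resample in a direction that raises the right half of the path and lowers the left half. Let $Z'=(w(r_k)-w(-r_k))/(2r_k)^H$. Its direction is
\[
\chi(s)=2^{-H}\big(\psi_k(s)-\psi_k(-s)\big)=\frac{|r_k+s|^{2H}-|r_k-s|^{2H}}{2(2r_k)^H},
\]
which has the sign of $s$. Since $H<\frac12$, Lemma \ref{cov} shows that $|\chi|\le\kappa\psi_k$ on $\R$ for some $\kappa=\kappa(H)\ge1$. Let $(c_1,c_2)$ be the interval \eqref{resample} for $Z'$. The choices $s=\pm r_k$ give $|c_1|,|c_2|\le3V_k$.

The path $\bar w=w+(c_2-Z')\chi$ is a function of $w-Z'\chi$. It satisfies $m_k(\bar w)\ge m_k(w)$ and $m_k^-(\bar w)=0$. Hence $E_k$ is contained in the event
\[
E_k'=\{|c_1|\le6K,\ |c_2|\le6K,\ m_k(\bar w)\ge\eps_0\},
\]
which depends only on $w-Z'\chi$. Put $h=\eps_0/(4\kappa)$. On $E_k'$, the conditional density of $Z'$ is at least $\varphi(6K)$ throughout $(c_1,c_2)$. So the conditional probability of $\{c_2-Z'\le h\}$ is at least $p_0=h\varphi(6K)$. (It equals one if $c_2-c_1\le h$.)

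On $E_k'\cap\{c_2-Z'\le h\}$ we have $|w-\bar w|\le\frac14\eps_0\psi_k$. Therefore $m_k\ge\frac34\eps_0$ and $m_k^-\le\frac14\eps_0$. Since $Z_k\ge m_k$, this gives $\Delta_k\ge\frac38\eps_0^2$. We have shown that
\[
\E_\mu[\Delta_k\wedge1]\ge\tfrac38\eps_0^2\,p_0\,\mu(E_k).
\]
Let $\eta=p_0\eps_0^2/32$. By \eqref{star}, \eqref{split} and \eqref{quarter}, $\E_\mu G\ge1+3\eta-O(n^{-2/3})$. Now \eqref{SG} and \eqref{conc} prove (c).
\end{proof}

\subsection{Local minima and passage times of fractional Brownian motion}\label{fbm}
From now on we take $K=2(K_0+1)$, where $K_0=K_0(H)$ is the constant of Lemma \ref{U} in the Appendix. We let $\eta_H$ be the corresponding constant $\eta$ of Proposition \ref{key}. We say that $f$ is of \emph{minimum type} if
\[
\underline S(f)\ge1+\eta_H\quad\text{in the case }H<\tfrac12,\qquad
\overline S(f)\le1-\eta_H\quad\text{in the case }H>\tfrac12.
\]

\begin{thm}\label{thmB}
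Fix $x>0$. The following hold almost surely.
\begin{itemize}
\item[(i)] At every local minimum $g$ of $B$, both $B^{g+}$ and $B^{g-}$ are of minimum type.
\item[(ii)] If $g$ is a local minimum and $d=\inf\{t>g:B_t=B_g\}<\infty$, then $S(B^{d-})=1$.
\item[(iii)] If $d=\inf\{t>0:B_t=-x\}<\infty$, then $S(B^{d-})=1$.
\end{itemize}
\end{thm}
\begin{proof}
We consider two settings. Each has a probability $Q$, a random time $z\in(0,T)$ with $T\le1$, a path $w$, and approximations based on the grid $\mathbb G_N=2^{-N}\Z\cap[0,T]$.

{\bf The minimum.} Fix $T\in(0,1]$ and let $Q=P$. Let $z$ and $z_N$ be the minimizers of $B$ on $[0,T]$ and on $\mathbb G_N$. Put $w=B^{z+}$, $w_N=B^{z_N+}$ and $y_N=0$. Up to a null set, $z_N=t$ means that $B^{t+}>0$ on $D=(\mathbb G_N-t)\setminus\{0\}$. So, given $z_N=t$, the path $w_N$ has law $\mu_{D,0}$.

{\bf The passage time.} Let $T=1$ and $M=\max_{[0,1]}(-B)$. Let $Q$ be the law of a pair $(B,a)$ given by
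\[
Q(dB,da)=(\E M)^{-1}\,\mathbf 1\{0<a<M\}\,P(dB)\,da.
\]
Put $z=\inf\{t\ge0:B_t<-a\}$ and $z_N=\min\{t\in\mathbb G_N:B_t<-a\}$. Put $w=B^{z-}$ and, when $z_N<\infty$, put $w_N=B^{z_N-}$ and $y_N=-a-B_{z_N}$. Fix $t\in\mathbb G_N\setminus\{0\}$ and change variables from $a$ to $y=-a-B_t$. Up to a null set, the event $\{0<a<M,\ z_N=t\}$ becomes
\[
\{y>0,\ \ B^{t-}>y\text{ on }D\},\qquad D=2^{-N}\Z\cap(0,t].
\]
So, given $(z_N,y_N)=(t,y)$, the path $w_N$ has law $\mu_{D,y}$.

{\bf Passing to the limit.} In both settings, $Q$-almost surely, $z_N\to z$, $y_N\to0$ and $w_N\to w$ locally uniformly. The law of $B$ under $Q$ has a square integrable density with respect to $P$. With $U_p$ as in Lemma \ref{U}, that lemma and the Cauchy-Schwarz inequality give
\[
\sum_{j=0}^pV_j(w_N)\le U_p,\qquad\E_Q(U_p-K_0p)^+\le C\sqrt p.
\]
Hence the conditional mean of $\sum_{j\le p}V_j(w_N)$ given $(z_N,y_N)$ exceeds $(K_0+1)p$ with probability at most $Cp^{-1/2}$. Apply this with $p=2^in$, $i\ge0$, and use monotonicity in $p$. We find that the conditional law of $w_N$ satisfies \eqref{reg} on $\{z_N<\infty\}$, outside an event of probability at most $Cn^{-1/2}$.

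Fix $\delta>0$. Take $n$ so large that $\sqrt{r_k}<\delta$ for all $k\in I_n$, and take $N\ge n$. On $\{\delta<z_N<T-\delta\}$, and outside the exceptional event above, the conditional law of $w_N$ is $n$-regular. It is two-sided in the first setting and one-sided in the second. On $\{\delta<z<T-\delta\}$, the statistic $\Sigma_n$ computed from $w_N$ converges as $N\to\infty$ to
\[
\Sigma_n^\infty=\frac1n\sum_{k\in I_n}\Lambda_k(w).
\]
In the second setting, Fatou's lemma and Proposition \ref{key}(a) therefore give
\[
Q\big(\delta<z<T-\delta,\ |\Sigma_n^\infty-1|>\eps\big)\le C_\eps n^{-\beta}.
\]
In the first setting, the same kind of bound holds for the event $\{\Sigma_n^\infty>1-\eta_H\}$ if $H>\frac12$, and for $\{\Sigma_n^\infty<1+\eta_H\}$ if $H<\frac12$.

Apply the Borel-Cantelli lemma along $n_i=i^{\lceil2/\beta\rceil}$. The uniform modulus of continuity of $B$ gives $0\le\Lambda_k(w)\le r_k^{-2H}w(r_k)^2=O(k)$ for large $k$. So the terms with $k<n^{1/3}$ contribute $O(n^{-1/3})$ to the averages in \eqref{S}. Since the terms are nonnegative and $n_{i+1}/n_i\to1$, the bounds along $(n_i)$ carry over to the lower and upper limits along all $n$. Let $\eps,\delta\to0$. We conclude that, $Q$-almost surely, $w$ is of minimum type in the first setting and $S(w)=1$ in the second.

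{\bf Conclusion.} Almost surely, every local minimum is the unique minimizer on an interval of length at most one with rational endpoints. So (i) follows from the first setting, by translation and by time reversal of $B$.

For a given continuous path, $\inf\{t\ge0:B_t<-a\}$ equals the first hitting time $d_a$ of $-a$ for all but countably many $a>0$. So the second setting shows that
\begin{equation}\label{ae}
d_a<1\ \text{ implies }\ S(B^{d_a-})=1,\qquad\text{for $P(dB)\,da$-almost all $(B,a)$ with $a>0$.}
\end{equation}
In (ii), the minimum at $g$ is strict, so $d>g$. Choose rationals $p,q$ with $p<g<q<d<q+1$ such that $g$ minimizes $B$ on $[p,q]$. Then $d-q$ is the first time at which $B^{q+}$ hits $-\xi$, where $\xi=B_q-\min_{[p,q]}B$. In (iii), choose a rational $q$ with $0<q<d<q+1$, and the same holds with $\xi=B_q+x$. For fixed $p$ and $q$, Lemma \ref{ac} shows that the joint law of $(B^{q+}(s))_{s\ge0}$ and $\xi$ is absolutely continuous with respect to $P(dB)\,da$. So \eqref{ae} applies, and a union over $p$ and $q$ finishes the proof.
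\end{proof}

\subsection{The two ends of an excursion}\label{rfou}
We call a zero $t$ of $X$ a \emph{departure time} if $X>0$ on $(t,t+\delta)$ for some $\delta>0$. We call it an \emph{arrival time} if $t>0$ and $X>0$ on $(t-\delta,t)$ for some $\delta>0$.

\begin{thm}\label{main}
Let $H\in(0,\frac12)\cup(\frac12,1)$, $\alpha\in\R$, $\sigma>0$ and $x\ge0$. Almost surely,
\[
S(X^{d-})=\sigma^2\qquad\text{at every arrival time }d,
\]
and at every departure time $g$,
\[
\underline S(X^{g+})\ge(1+\eta_H)\sigma^2\quad\text{if }H<\tfrac12,\qquad
\overline S(X^{g+})\le(1-\eta_H)\sigma^2\quad\text{if }H>\tfrac12.
\]
\end{thm}
\begin{proof}
By Theorem \ref{girs}, the conclusions of Theorem \ref{thmB} hold for $(\Up-x)/\sigma$ on $(0,\infty)$. If $x=0$, then $\Up$ takes negative values at arbitrarily small times, so $0$ is not a departure time.

Let $g>0$ be a departure time. Then $\Up_g=\min_{[0,g]}\Up$. Since $L$ is constant just after $g$, we have $\Up^{g+}(s)=X^{g+}(s)>0$ for small $s>0$. Thus $g$ is a local minimum of $\Up$, and Theorem \ref{thmB}(i) applies.

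Let $d$ be an arrival time. Then $X^{d-}(s)=\Up^{d-}(s)$ for small $s>0$. If $X$ has a zero before $d$, the last such zero is a departure time $g$, and $d$ is the first return of $\Up$ to the level $\Up_g$. Then Theorem \ref{thmB}(ii) applies. Otherwise $x>0$ and $d$ is the first zero of $\Up$, and Theorem \ref{thmB}(iii) applies with $x/\sigma$ in place of $x$. The factor $\sigma^2$ comes from the homogeneity of \eqref{Lambda}.
\end{proof}

\begin{rem}
To orient an excursion, compute $\overline S$ at both ends. The beginning is the end with the larger value if $H<\frac12$, and the one with the smaller value if $H>\frac12$. We do not prove that the limit $S$ exists at departure times, and nothing below needs it. The drift enters only through Theorem \ref{girs}, so Theorem \ref{main} holds for every drift for which that theorem holds.
\end{rem}

\section{Time reversal and the Pitman transform}\label{appl}
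Let $\alpha>0$ and let $W^H$ be two-sided. Put
\[
\Gamma_t=\sigma\int_{-\infty}^te^{\alpha u}\,dW^H_u,\qquad
X^*_t=e^{-\alpha t}\Big(\Gamma_t-\inf_{s\le t}\Gamma_s\Big)=\sigma\sup_{s\le t}\int_s^te^{-\alpha(t-u)}\,dW_u^H,
\]
where the integrals are defined pathwise by integration by parts. The process $X^*$ is stationary. Skorohod's lemma, applied to $e^{\alpha t}X^*_t$, shows that it solves the equation in \eqref{model}. Let $P_T$ and $\widehat P_T$ be the laws of $(X^*_t)_{0\le t\le T}$ and $(X^*_{T-t})_{0\le t\le T}$. Let $\mathcal Z$ be the set of paths on $[0,T]$ that have a zero.

\begin{thm}\label{lebesgue}
Let $H\ne\frac12$ and $T>0$. The restrictions of $P_T$ and $\widehat P_T$ to $\mathcal Z$ are mutually singular, and their restrictions to the complement of $\mathcal Z$ are equivalent. Moreover $P_T(\mathcal Z)>0$, and $P_T(\mathcal Z)\to1$ as $T\to\infty$.
\end{thm}
\begin{proof}
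The process $e^{-\alpha t}\Gamma_t$ is the stationary FOU process, which is ergodic \cite{CKM}. So $\Gamma$ takes negative values on $(-\infty,-1]$. Since $\Gamma_t\to0$ as $t\to-\infty$, its infimum over $(-\infty,-1]$ is attained, and $X^*$ vanishes at that time. The claims about $P_T(\mathcal Z)$ follow by stationarity.

The RFOU process started from zero at time $-n$ is $e^{-\alpha t}(\Gamma_t-\min_{[-n,t]}\Gamma)$. By the previous paragraph, it coincides with $X^*$ on $[-1,\infty)$ for all large $n$. Hence the conclusion of Theorem \ref{main} holds for $X^*$ on $[0,T]$. Also, $X^*_0$ and $X^*_T$ are almost surely positive by Lemma \ref{ac}.

Let $\mathcal A$ be the Borel set of paths $f\in\mathcal Z$ with $f(0)>0$ whose first zero $d$ satisfies $S(f^{d-})=\sigma^2$. The first zero of $X^*$ in $[0,T]$ is an arrival time, so $P_T(\mathcal Z\setminus\mathcal A)=0$. The last zero is a departure time, so $\widehat P_T(\mathcal A)=0$. This proves the singularity.

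The process $X^*$ stays positive on $[0,T]$ if and only if the FOU process with the same initial value and noise does, and then the two coincide. By Lemma \ref{ac}, the law of $(X^*_0,(W^H_t)_{t\ge0})$ is equivalent to the product of Lebesgue measure on $(0,\infty)$ and the law of the noise. Hence, on positive paths, $P_T$ is equivalent to $\int_0^\infty\mathrm{Law}(Y^x)\,dx$. By the Girsanov theorem for $Y^x$, it is equivalent there to
\[
\int_\R\mathrm{Law}\big((x+\sigma B_t)_{0\le t\le T}\big)\,dx.
\]
This measure and the set of positive paths are both invariant under time reversal, which proves the equivalence.
\end{proof}

In particular, the relative entropy of $P_T$ with respect to $\widehat P_T$, known as the entropy production, is infinite for every $T>0$ and every $H\ne\frac12$. It is zero for $H=\frac12$.

We return to the solution of \eqref{model} with arbitrary $\alpha\in\R$ and $x\ge0$, and put $\Pi=X+L$.

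\begin{thm}\label{pitman}
Let $H\ne\frac12$ and $T>0$. Then $(X_t,L_t)_{t\le T}$ is almost surely equal to a measurable function of $(\Pi_t)_{t\le T}$. The function does not depend on $\alpha$ or $x$.
\end{thm}
\begin{proof}
Let $J_t=\min_{[t,T]}\Pi$, and let $v_t$ be the first time in $[t,T]$ at which this minimum is attained. If $X$ has a zero in $[t,T]$, then $v_t$ is the first such zero and $J_t=L_t$. If it has none, then $L_t=L_T<J_t$. Hence
\begin{equation}\label{LJ}
L_t=J_t\wedge L_T,\qquad 0\le t\le T,
\end{equation}
and it suffices to recover $L_T$.

Let $\mathcal T$ be the set of rationals $q\in(0,T)$ such that $q<v_q<T$ and $S(\Pi^{v_q-})=\sigma^2$. It is determined by $(\Pi_t)_{t\le T}$. We claim that, almost surely,
\begin{equation}\label{test}
\mathcal T=\{q\in(0,T)\text{ rational}:\ X\text{ has a zero in }[q,T]\}.
\end{equation}
We may assume that $X$ is positive at $T$ and at all positive rational times. If $X$ has a zero in $[q,T]$, then $v_q\in(q,T)$ is an arrival time and $L$ is constant on $[q,v_q]$. So $S(\Pi^{v_q-})=S(X^{v_q-})=\sigma^2$ by Theorem \ref{main}.

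If $X$ has no zero in $[q,T]$, then $\Pi=\Up+2L_T$ on this interval. If also $q<v_q<T$, then $v_q$ is a local minimum of $\Up$. By Theorems \ref{girs} and \ref{thmB}(i), $\sigma^{-1}\Pi^{v_q-}$ is of minimum type, and so $q\notin\mathcal T$. This proves \eqref{test}.

Since $L$ is continuous and is constant after the last zero of $X$ in $[0,T]$, we obtain $L_T=\sup_{q\in\mathcal T}J_q$, with $\sup\emptyset=0$. Now \eqref{LJ} gives $L$, and $X=\Pi-L$.
\end{proof}

\begin{cor}
Let $H\in(0,1)$. The processes $(B_t)_{t\ge0}$ and $(2\max_{0\le s\le t}B_s-B_t)_{t\ge0}$ generate the same completed filtration if and only if $H\ne\frac12$.
\end{cor}
\begin{proof}
Take $\alpha=x=0$, $\sigma=1$ and $W^H=-B$. Then $\Pi$ is the second process and $B=L-X$. For $H\ne\frac12$, apply Theorem \ref{pitman}. For $H=\frac12$, the conditional law of $L_T$ given $(\Pi_t)_{t\le T}$ is uniform on $[0,\Pi_T]$ by \cite{Pit}, so the filtrations differ.
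\end{proof}

Finally, consider the stationary storage process of Norros \cite{Nor}. For $c>0$ and $t\in\R$, put
\[
\Up^c_t=B_t-ct,\qquad L^c_t=-\inf_{s\le t}\Up^c_s,\qquad X^c=\Up^c+L^c,\qquad\Pi^c=X^c+L^c.
\]
For $H=\frac12$, Burke's theorem says that $X^c_T$ is independent of $(\Pi^c_t-\Pi^c_T)_{t\le T}$.

\begin{cor}
If $H\ne\frac12$, then $X^c_T$ is almost surely a function of $(\Pi^c_t-\Pi^c_T)_{t\le T}$.
\end{cor}
\begin{proof}
On a compact interval, the laws of the increments of $\Up^c$ and of $B$ are equivalent by the Cameron-Martin theorem. So Theorem \ref{thmB}(i) and (ii) hold for $\Up^c$. Since $\Up^c_t\to\infty$ as $t\to-\infty$, the zero set of $X^c$ is unbounded below, and every arrival time ends an excursion that began at a local minimum of $\Up^c$. The proof of \eqref{test} therefore applies, with $\sigma=1$ and with $q$ ranging over all rationals below $T$. The set $\mathcal T$ depends only on the increments of $\Pi^c$, and $g=\sup\mathcal T$ is the last zero of $X^c$ before $T$. Then $X^c_T=\Pi^c_T-\Pi^c_g$.
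\end{proof}

\section{Appendix}
The first lemma bounds the rescaled increments of $B$ on average over scales, simultaneously at all times.

\begin{lem}\label{U}
For $p\ge1$, let
\[
U_p=\sup_{0\le z\le1}\ \sum_{j=0}^pr_j^{-H}\big(|B_{z+r_j}-B_z|+|B_{z-r_j}-B_z|\big).
\]
There are constants $K_0$ and $C$, depending only on $H$, such that $\E U_p\le K_0p$ and $\var U_p\le Cp$.
\end{lem}
\begin{proof}
The variable $U_p$ is the supremum of the centered Gaussian process
\[
\sum_{j=0}^pr_j^{-H}\big(e_j(B_{z+r_j}-B_z)+e_j'(B_{z-r_j}-B_z)\big),\qquad z\in[0,1],\quad e_j,e_j'\in\{-1,1\}.
\]
By \eqref{decay}, its variance is at most $Cp$ at every point. The variance of a Gaussian supremum is at most the largest variance, so $\var U_p\le Cp$.

For fixed signs, the $L^2$ distance between the values at $z$ and $z'$ is at most $C2^{pH}|z-z'|^H$. Hence the index set is covered by at most $4^{p+1}(1+C2^p\eps^{-1/H})$ balls of radius $\eps$. Dudley's entropy bound gives
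\[
\E U_p\le C\int_0^{C\sqrt p}\sqrt{p+\log^+(1/\eps)}\,d\eps\le K_0p.\qedhere
\]
\end{proof}

The second lemma allows a level that depends on the past to be treated as a Lebesgue-typical level.

\begin{lem}\label{ac}
Let $p,\alpha>0$, and let $\xi$ be one of the variables
\[
-B_{-p},\qquad\max_{-p\le s\le0}(-B_s),\qquad\sup_{s\le0}\int_s^0e^{\alpha u}\,dB_u.
\]
Then the law of $(\xi,(B_t)_{t\ge0})$ is equivalent to the product of Lebesgue measure and the law of $(B_t)_{t\ge0}$. Lebesgue measure is taken on $\R$ in the first case and on $(0,\infty)$ in the other two.
\end{lem}
\begin{proof}
Choose a smooth function $h$ with $h(0)=0$ such that $h'>0$ on $(-p,0)$ and $h'=0$ elsewhere. The Fourier transform of $h'$ satisfies $\int|\widehat{h'}(\lambda)|^2|\lambda|^{2H-1}d\lambda<\infty$, so $h$ belongs to the Cameron-Martin space of $B$. Thus $B=B^\perp+\zeta h$, where $\zeta$ is a nondegenerate Gaussian variable independent of $B^\perp$. Since $B=B^\perp$ on $[0,\infty)$, it suffices to show that the conditional law of $\xi$ given $B^\perp$ is equivalent to Lebesgue measure. In the first case this holds because $\xi$ is a nonconstant affine function of $\zeta$.

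We treat the other two cases together. Put $J=[-p,0]$ and $\alpha=0$ in the second case, and $J=(-\infty,0]$ in the third. Then $\xi=\Psi(\zeta)$, where
\[
\Psi(\lambda)=\sup_{s\in J}\Big(\int_s^0e^{\alpha u}\,dB^\perp_u+\lambda\int_s^0e^{\alpha u}h'(u)\,du\Big).
\]
Both integrals are bounded and continuous on $J$ and vanish at $s=0$. The second is positive for $s<0$ and nonincreasing in $s$. So $\Psi$ is convex and nondecreasing, with $\Psi(-\infty)=0$ and $\Psi(+\infty)=\infty$.

As $s\uparrow0$ we have $\int_s^0e^{\alpha u}dB_u=-B_s+O(|s|)$. So $\xi>0$ almost surely, by the law of the iterated logarithm. By Fubini's theorem and monotonicity, almost surely $\Psi(\lambda)>0$ for all $\lambda$. A positive convex function that tends to zero at $-\infty$ has strictly positive one-sided derivatives everywhere. Hence $\Psi$ is a locally bi-Lipschitz bijection from $\R$ onto $(0,\infty)$, and it maps the law of $\zeta$ to a law equivalent to Lebesgue measure on $(0,\infty)$.
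\end{proof}

\end{document}
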